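# Spectral Algorithm for Quantum Channel Tomography with Bounded Coherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of queries needed to learn a quantum channel depends on how many of them can be used coherently. The two extremes, one query at a time and all queries together, are well understood, and the tradeoff between them has been open. We determine it for channels of Kraus rank at most $r\ge2$ whose input dimension $d_1$ is at most their output dimension $d_2$. If quantum memory must be measured after at most $T$ queries, the cost of diamond-norm error $\epsilon$ is

$$\frac{d_1d_2r}{\epsilon^2}\Big(1+\frac r{\sqrt T}\Big).$$

This is tight up to constants when the rank is unrestricted, and up to a factor $O((\log^*d_1)^4)$ for every rank. The algorithm adapts the spectral method of Gigi et al. for low-rank multitask regression: blocks of queries are the tasks, the Kraus operators are the shared factor, and the input state is the whitening matrix. The lower bound allows arbitrary quantum computation between the queries of a block.

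## 1 Introduction

Quantum memory makes learning cheaper, but it is short-lived. Consider a channel from $\mathbb C^{d_1}$ to $\mathbb C^{d_2}$ with $r$ Kraus operators. A learner that stays coherent throughout can reconstruct it to diamond-norm error $\epsilon$ from $O(d_1d_2r/\epsilon^2)$ queries [2, 3]. A learner that measures after every query needs about $r$ times as many [5, 6]. For a general channel on $n$ qubits, this factor is $4^n$.

A realistic device lies between these extremes. Oufkir and Girardi [7] asked about the role of quantum memory in channel tomography, and Chen and Oufkir [4] asked for the tradeoff between memory and queries. We answer this question with memory measured by the length $T$ of a coherent block, as in the literature on state tomography [8, 10, 11].

Our starting point is the common mechanism regression (CMR) algorithm of Gigi, Wiesel, Nevo, Elidan, Hassidim and Matias [1]. There, task $i$ supplies a very noisy estimate $Z_i$ of a product $WV_i^T$. No $V_i$ need be recoverable. Nevertheless the average of $Z_iZ_i^T$, whitened before and after an eigendecomposition, reveals the shared $W$. A channel has the same structure, since its matrix $W$ of Kraus operators is defined only up to a right unitary factor, and separate blocks have no common reference for that factor.

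The learner's freedom to choose inputs creates two difficulties that do not arise for states. First, the diamond norm is a worst case over inputs, so the whitening matrix must suit the unknown channel. We learn it at almost no extra cost. Second, a learner can correlate its queries by repeating an input or feeding outputs back in. The lower bound shows that this does not help.

### 1.1 Notations

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. The letters $c,C$ denote positive absolute constants that may change between lines. Scalars added to matrices are multiples of the identity. The iterated logarithm $\log^*$ is taken to be at least 1. The standard complex Gaussian measure is $\gamma$, and $g$ is a vector with this law. Set

$$D=d_1d_2,\qquad \kappa=1+r/\sqrt T .$$

A list $W_1,\dots,W_r$ of $d_2\times d_1$ matrices is identified with the $D\times r$ matrix $W$ whose columns are $\mathrm{vec}(W_b)\in\mathbb C^{d_1}\otimes\mathbb C^{d_2}$. A $d_1\times d_1$ matrix multiplying $W$ on the left acts on the first factor, and $\mathrm{tr}_2$ is the partial trace over the second. Put

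$$\mathcal E_W(\sigma)=\sum_bW_b\sigma W_b^*,\qquad \|W\|_S^2=\|\mathrm{tr}_2WW^*\|=\Big\|\sum_bW_b^*W_b\Big\|.$$

The Choi matrix of $\mathcal E_W$ is $J=WW^*$, and $\mathcal E_W$ is a channel when $\mathrm{tr}_2J=I$. For Hermitian $\Delta$, the diamond norm $\|\Delta\|_\diamond$ is the maximum of $\|\Gamma^{1/2}\Delta\Gamma^{1/2}\|_1$ over density matrices $\Gamma$ on $\mathbb C^{d_1}$. It equals $\|\mathrm{tr}_2\Delta\|$ when $\Delta\succeq0$.

## 2 Related work

**Channel Tomography:** With unlimited coherence the query complexity is known [2, 3, 4]. For $T=1$, Bravo-Prieto, Gong and Mele [5] obtained $\Theta(D^3/\epsilon^2)$ at full rank. Chen and Oufkir [6] obtained $\Omega(Dr^2/\epsilon^2)$ and, with an adaptive protocol, $O(Dr^2\log(2d_1)/\epsilon^2)$. We know of no matching bounds for intermediate $T$.

**Limited Entanglement:** States are the case $d_1=1$. The $\sqrt T$ law was found by Chen, Li and Liu [8] and completed in [9, 10, 11], with the rank dependence due to Nayak and Zhou [10]. Our per-block measurement is a Gaussian form of the quasi-purification measurement of [9]; see also [10]. We also follow [10] in bounding Fisher information by occupation numbers. For channels the learner can make these numbers large, and handling this is the main new step of our lower bound.

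**Optimal Design:** Our whitening matrix approximates a regularized D-optimal design [12]. Multiplicative updates followed by averaging were analyzed by Cohen, Cousins, Lee and Yang [13]. The matrix update we use appears in [14].

**Information Inequalities:** We use tangent simulation in the sense of Matsumoto [15], Catoni's PAC-Bayes method [16], and the log-Sobolev comparison of mutual and Fisher information from [17].

## 3 Channel Tomography as Common Mechanism Regression

A *$T$-block protocol* runs in blocks. In each block it makes at most $T$ queries, interleaved with arbitrary quantum operations on a memory of any size, and then measures. Only classical information passes between blocks, and a block may depend on all earlier outcomes. Let $N_T$ be the smallest worst-case number of queries with which such a protocol learns every channel of Kraus rank at most $r$ to diamond-norm error $\epsilon$ with probability $2/3$.

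One query, applied to half of a pure state with reference marginal $\Gamma$, prepares $\rho=\Gamma^{1/2}J\Gamma^{1/2}$. We measure $k\le T$ copies of $\rho$ as follows. For a partition $\lambda$ of $k$ with $\ell\le D$ rows, let $\Pi_\lambda$ be its Schur–Weyl projector, and let $Z$ range over $\mathbb C^{D\times\ell}$. By Schur's lemma, $\Pi_\lambda\int(ZZ^*)^{\otimes k}d\gamma=c_\lambda\Pi_\lambda$ with $c_\lambda>0$. Hence

$$c_\lambda^{-1}\,\Pi_\lambda(ZZ^*)^{\otimes k}\,\gamma(dZ)\tag{1}$$

is a measurement with outcome $(\lambda,Z)$. The matrix $Z$ plays the part of the per-task cross correlation in CMR.

**Algorithm 1: Spectral estimate.** The input is a density matrix $\Gamma\succeq I/(2d_1)$ and an accuracy $\alpha\in(0,1]$. Let $n=\lceil CDr\kappa/\alpha^2\rceil$.

- *Pre-whitening:* Prepare two groups of $n$ copies of $\rho$. Measure each group with (1), in blocks of size $T$ and at most one shorter block.
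- *Outer product:* For each group form $\frac1n\sum_i(Z_iZ_i^*-\ell_iI)$. Call the results $\hat\rho_1,\hat\rho_2$.
- *Subspace:* Let $F$ hold the top $\min\{r,D\}$ orthonormal eigenvectors of $\hat\rho_1$.
- *Regression:* Set $\hat A=\hat\rho_1+\alpha(\hat\rho_1+1/r)$ and $\hat V=\hat\rho_2F(F^*\hat AF)^{-1/2}$.
- *Post-whitening:* Set $\hat W=\Gamma^{-1/2}\hat V$ and $\hat J=\hat W\hat W^*$.
- *Deficit:* Set $\hat L=(I-\mathrm{tr}_2\hat J)/\alpha$.

The true channel preserves trace, while the ridge estimate shrinks whatever it cannot resolve. Thus $\hat L$ is large on the inputs where $\hat J$ is poor. The next algorithm moves weight toward those inputs.

**Algorithm 2: Learning the whitening matrix.** Start with $S_1=\mathbb C^{d_1}$. While $s_j=\dim S_j>0$, perform stage $j$ on the channel restricted to $S_j$, with $K=\lceil\sqrt{d_1/s_j}\rceil$.

- *Reweighting:* For $k=1,\dots,K$, let $M_k=\exp\sum_{i<k}\log\hat L_i$. Run Algorithm 1 with $\Gamma_k=\frac12(M_k/\mathrm{tr}M_k+I/s_j)$ to obtain $\hat L_k$.
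- *Averaging:* Run Algorithm 1 with $\bar\Gamma_j=\frac1K\sum_k\Gamma_k$ to obtain $\hat L$.
- *Restriction:* Let $S_{j+1}$ be spanned by the eigenvectors of $\hat L$ with eigenvalue above $C_0=2\cdot10^5$.

If there were $p$ stages, return $\Gamma=\frac1{2p}\sum_j\bar\Gamma_j+\frac I{2d_1}$.

## 4 Theoretical Analysis

We make two assumptions.

**[A1] Dimensions:** $d_1\le d_2$ and $d_2\ge2$. This includes all channels from a system to itself.

**[A2] Rank and accuracy:** $2\le r\le D$ and $\epsilon\le\epsilon_0$, where $\epsilon_0$ is an absolute constant.

**Theorem 1.** *Under [A1]–[A2], for every $T\ge1$,*

$$c\,\frac{Dr}{\epsilon^2}\Big(1+\frac r{\sqrt T}\Big)\ \le\ N_T\ \le\ C\chi^4\,\frac{Dr}{\epsilon^2}\Big(1+\frac r{\sqrt T}\Big),\qquad\chi=\min\big\{\log^*d_1,\ \sqrt{D/r}\big\}.$$

Without a rank promise we have $r=D$ and $\chi=1$. In particular, a general channel on $\mathbb C^d$ costs

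$$\Theta\Big(\frac{d^6}{\sqrt T\,\epsilon^2}+\frac{d^4}{\epsilon^2}\Big)$$

queries, and blocks of order $d^4$ are necessary and sufficient to match unlimited coherence. For $d_1=1$ the theorem gives the rate of [10]. For $T=1$ it gives that of [6], with $(\log^*d_1)^4$ in place of the logarithm. Our algorithm makes identical parallel queries within each block, so sequential control inside a block gains at most a factor $O(\chi^4)$.

The upper bound rests on a two-sided comparison between the observable deficit and a leverage matrix that controls the diamond-norm error.

For the lower bound, view each query as leaving a particle in an inaccessible environment. The information that a query carries about a direction of the environment is bounded in terms of how many other particles occupy that direction. Most directions hold $O(\sqrt T)$ particles. The learner can overfill some, but only $O(\sqrt T)$ of them. We identify these from the first half of a block. They are then fixed before the second half begins, and an orthogonality argument bounds their contribution to it. Appendices A and B contain the proofs.

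## 5 Summary and Future Work

Blocks of $T$ coherent queries reduce the cost of channel tomography by a factor $\sqrt T$, until $T$ reaches $r^2$. Three questions are not settled here: whether the factor $(\log^*d_1)^4$ can be removed at low rank, what happens when $d_1>d_2$, and what the tradeoff is when memory is counted in qubits.

## Appendix A - Upper bound proof

Define

$$\Lambda=W^*\Gamma W,\qquad\Theta=I+(r\Lambda+\alpha)^{-1},\qquad L(\Gamma)=\mathrm{tr}_2(W\Theta W^*).$$

The leverage matrix $L$ satisfies $L(\Gamma)\succeq I$ and $\mathrm{tr}(\Gamma L(\Gamma))=\mathrm{tr}(\Lambda\Theta)\le2$. Also set

$$\eta=1/r,\qquad A=\rho+\eta,\qquad E_i=A^{-1/2}(\hat\rho_i-\rho)A^{-1/2}.$$

We use three lemmas. The first two allow $r>D$, so they also apply to restricted channels.

**Lemma 1.** *If $n\ge Dr$, then for fixed unit vectors $x,y$ and $0<a\le1$,*

$$\mathbb P[\mathrm{Re}\,x^*E_iy>a]\le\exp\big(-na^2/(32r\kappa)\big).$$

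**Lemma 2.** *With probability at least $1-e^{-10d_2}$, Algorithm 1 satisfies*

$$\tfrac1{10}L(\Gamma)\preceq\hat L\preceq31L(\Gamma),\qquad\|\hat J-J\|_\diamond\le32\alpha\|L(\Gamma)\|.$$

**Lemma 3.** *Suppose all runs in stage $j$ satisfy the conclusions of Lemma 2. Then $s_{j+1}\le s_je^{-K}$, and the projector $P_j$ onto $S_j\cap S_{j+1}^\perp$ satisfies $\|P_jL(\bar\Gamma_j)P_j\|\le10C_0$.*

**Proof of the upper bound.** Suppose all runs succeed. By Lemma 3, the ratios $x_j=d_1/s_j$ obey $x_{j+1}\ge x_je^{\sqrt{x_j}}$, so $p=O(\log^*d_1)$.

A run costs $O(d_2r\kappa/\alpha^2)$ times its input dimension. The input dimensions of all runs in Algorithm 2 sum to at most $3\sum_j\sqrt{d_1s_j}\le8d_1$. We abort if this budget is exceeded or a step is undefined. Including one last run with the returned $\Gamma$, the cost is $O(Dr\kappa/\alpha^2)$ and the failure probability is at most $9d_1e^{-10d_2}<1/3$.

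Since $\Gamma\succeq\bar\Gamma_j/(2p)$, we have $L(\Gamma)\preceq2pL(\bar\Gamma_j)$. The projectors $P_j$ sum to $I$, so

$$\|L(\Gamma)\|\le\sum_j\|P_jL(\Gamma)P_j\|\le20C_0p^2.$$

With $\alpha=c\epsilon/(\log^*d_1)^2$, the last run has error at most $\epsilon/2$.

Alternatively, take $\Gamma=I/d_1$. Then $W(r\Lambda+\alpha)^{-1}W^*\preceq d_1/r$, so $\|L(\Gamma)\|\le1+D/r$. One run with $\alpha=c\epsilon r/D$ has error at most $\epsilon/2$.

In either case, output a channel nearest to $\hat J$ in diamond norm. ∎

### A.1 Proof of Lemma 1

Let $H$ be Hermitian with $\|H\|_F\le1/2$. The factor $e^{\mathrm{tr}HZZ^*}\det(I-H)^\ell$ changes the column covariance of $\gamma$ to $(I-H)^{-1}$. Integrating it against (1) therefore gives $\Pi_\lambda((I-H)^{-1})^{\otimes k}$. Summing over $\lambda$,

$$\mathbb E\big[e^{\mathrm{tr}HZZ^*}\det(I-H)^\ell\big]=\big(\mathrm{tr}\,\rho(I-H)^{-1}\big)^k.\tag{2}$$

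Put $\xi=\mathrm{tr}\,H(ZZ^*-\ell I-k\rho)$. For $|h|\le1/2$ we have $\log(1-h)\ge-h-h^2$ and $(1-h)^{-1}\le1+h+2h^2$. Hence $\mathbb Ee^{\xi-\ell\,\mathrm{tr}H^2}\le e^{2k\,\mathrm{tr}\rho H^2}$, and Cauchy–Schwarz gives

$$\mathbb Ee^{\xi/2}\le e^{k\,\mathrm{tr}\rho H^2}\big(\mathbb Ee^{\ell\,\mathrm{tr}H^2}\big)^{1/2}.$$

The number $\ell$ is distributed as the length of the longest strictly decreasing subsequence of $k$ independent letters drawn from the spectrum of $\rho$ (see [18]). Thus $\mathbb P[\ell\ge j]\le\binom kj/j!$ and

$$\mathbb Ee^\ell\le\sum_j(ek)^j/(j!)^2\le e^{4\sqrt k}.$$

Use this with Jensen's inequality for the full blocks, and use $\ell\le D\le n/r$ for the shorter one:

$$\log\mathbb E\exp\big(\tfrac n2\mathrm{tr}\,H(\hat\rho_i-\rho)\big)\le n\,\mathrm{tr}\rho H^2+n\Big(\frac2{\sqrt T}+\frac1{2r}\Big)\mathrm{tr}H^2.$$

Take $H=\frac s2A^{-1/2}(yx^*+xy^*)A^{-1/2}$. Then $\mathrm{tr}H^2\le s^2r^2$ and $\mathrm{tr}\rho H^2\le s^2r$, so the right side is at most $2ns^2r\kappa$. Markov's inequality with $s=a/(8r\kappa)$ finishes the proof. ∎

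### A.2 Proof of Lemma 2

**Split the estimate.** Write $V=\Gamma^{1/2}W$, so that $\rho=VV^*$ and $\Lambda=V^*V$. Let $B=F^*\hat AF$, and let $O=A^{1/2}F(F^*AF)^{-1/2}$, which is an isometry. Then $\hat W=WC_1+YC_2$, where

$$C_1=V^*FB^{-1/2},\qquad C_2=(F^*AF)^{1/2}B^{-1/2},\qquad Y=\Gamma^{-1/2}A^{1/2}E_2O.$$

**Bound the noise.** Let $\delta=\alpha/16$. Lemma 1 and a net of size $e^{CD}$ give $\|E_1\|,\|E_2\|\le\delta$. Since $A^{1/2}=\rho A^{-1/2}+\eta A^{-1/2}$,

$$Y=W(V^*A^{-1/2}E_2O)+Y',\qquad Y'=\eta\,\Gamma^{-1/2}A^{-1/2}E_2O.$$

The first term has $S$-norm at most $\delta$. In $Y'$, the factor to the left of $E_2$ has norm at most $\sqrt{2d_1/r}$, and $O$ is independent of $E_2$. Put $r'=\min\{r,D\}$, and apply Lemma 1 on $\frac16$-nets of the unit spheres of $\mathbb C^{d_1},\mathbb C^{d_2},\mathbb C^{r'}$. There are at most $e^{C(d_2+r')}$ triples, so for a large enough constant in $n$,

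$$\max_{x,y,u}|(x\otimes y)^*Y'u|^2\le\frac{2d_1}r\cdot\frac{\delta^2(d_2+r')}{4D}.$$

For each $x$, the matrix $(x^*\otimes I)Y'$ has rank at most $\min\{d_2,r\}$. Therefore $\|Y'\|_S^2=\max_x\|(x^*\otimes I)Y'\|_F^2\le\delta^2$, and $\|Y\|_S\le\alpha/8$. These bounds fail with total probability at most $e^{-10d_2}$. The rest of the proof is deterministic.

**Bound $\hat J$ from above.** From $\|E_1\|\le\delta$,

$$\rho+\tfrac\alpha2A\preceq\hat A\preceq\rho+2\alpha A,\qquad\text{so}\qquad C_1^*C_1+\tfrac\alpha2C_2^*C_2\preceq I.\tag{3}$$

Since $V\Theta V^*\preceq A$, we have $C_1^*\Theta C_1\preceq C_2^*C_2$. Thus stacking $(I+\frac\alpha4\Theta)^{1/2}C_1$ on $\frac{\sqrt\alpha}2C_2$ gives a contraction. Using $\alpha\Theta\preceq2$,

$$\hat J\preceq W(I+\tfrac\alpha4\Theta)^{-1}W^*+\tfrac4\alpha YY^*\preceq J-\tfrac\alpha6W\Theta W^*+\tfrac4\alpha YY^*.\tag{4}$$

**Bound $\hat J$ from below.** Let $P=I-FF^*$. It commutes with $\hat A$, so

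$$I-C_1C_1^*=(I-V^*\hat A^{-1}V)+V^*P\hat A^{-1}PV.$$

By (3), the first term is at most $I-\Lambda(\Lambda+2\alpha(\Lambda+\eta))^{-1}\preceq2\alpha\Theta$.

For the second term, $\rho$ has rank at most $r$, so $\|P\hat\rho_1\|\le\delta\eta$ and $\|PAP\|\le4\eta$. Comparing eigenvalues gives $V\Theta^{-1}V^*\preceq(\rho+\alpha\eta)^2A^{-1}$. Hence

$$\|PV\Theta^{-1/2}\|\le\|P(\hat\rho_1+\alpha\eta)A^{-1/2}\|+\|PA^{1/2}E_1\|\le2\alpha\sqrt\eta.$$

As $\hat A\succeq\alpha\eta/2$, the second term is at most $8\alpha\Theta$. So $I-C_1C_1^*\preceq10\alpha\Theta$.

The two cross terms in $\hat W\hat W^*$ sum to at least $-\alpha WC_1C_2^*C_2C_1^*W^*-YY^*/\alpha$. By (3), $\alpha C_1C_2^*C_2C_1^*\preceq2(I-C_1C_1^*)$. It follows that

$$\hat J\succeq J-30\alpha W\Theta W^*-YY^*/\alpha.\tag{5}$$

**Conclude.** Take partial traces in (4) and (5), and use $\mathrm{tr}_2YY^*\preceq\frac{\alpha^2}{64}L(\Gamma)$. This gives the bounds on $\hat L$. By (4), the matrix $J-\hat J+\frac4\alpha YY^*$ is positive semidefinite. Therefore $\|J-\hat J\|_\diamond\le\alpha\|\hat L\|+\alpha/8\le32\alpha\|L(\Gamma)\|$. ∎

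### A.3 Proof of Lemma 3

For $\Gamma$ supported on $S_j$, the leverage matrix of the restricted channel is the compression of $L(\Gamma)$ to $S_j$. We may thus work within $S_j$.

The Golden–Thompson inequality gives

$$\mathrm{tr}M_{k+1}\le\mathrm{tr}(M_k\hat L_k)\le62\,\mathrm{tr}M_k\cdot\mathrm{tr}(\Gamma_kL(\Gamma_k))\le124\,\mathrm{tr}M_k.$$

By its definition, $L(\Gamma)=R^*X(\Gamma)^{-1}R$ for a fixed injective $R$ and a positive definite $X(\Gamma)$ that is affine in $\Gamma$. Then

$$v^*L(\Gamma)^{-1}v=\min\{w^*X(\Gamma)w:R^*w=v\},$$

so $L^{-1}$ is operator concave. The logarithm is operator monotone and operator concave, so $\log L$ is operator convex. Thus $K\log L(\bar\Gamma_j)\preceq\sum_k\log(10\hat L_k)$, and

$$\mathrm{tr}\,L(\bar\Gamma_j)^K\le10^K\,\mathrm{tr}M_{K+1}\le s_j\,1240^K.$$

Since $\hat L\preceq31L(\bar\Gamma_j)$ and $C_0\ge31\cdot1240\,e$, at most $s_je^{-K}$ eigenvalues of $\hat L$ exceed $C_0$. The second claim follows from $L(\bar\Gamma_j)\preceq10\hat L$. ∎

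## Appendix B - Lower bound proof

When $rd_2\ge2d_1$ and $\epsilon$ is below an absolute constant, every protocol needs $\Omega(Dr/\epsilon^2)$ queries, whatever its coherence [3]. This covers $T>r^2$. It remains to prove $N_T\ge cDr^2/(\sqrt T\epsilon^2)$ for $T\le r^2$.

The unknown channel is built from a channel $\mathcal E_W$ with $q$ Kraus operators.

- **Case I, $r\le2d_2$.** Take $q=r$ and use $\mathcal E_W$ itself. Here $\sqrt T\le2\min\{q,d_2\}$.
- **Case II, $r>2d_2$.** Take $q=r-d_1$ and use $\frac14\mathcal E_W+\frac34\mathcal R$, where $\mathcal R$ replaces its input by a fixed pure state. The Kraus rank is at most $r$. Here $q\ge d_2$ and $\sqrt T\le r\le2q$.

For $h\in\mathbb C^q$ write $W_h=\sum_b\bar h_bW_b$, and define the norm

$$\nu(W)=\max\Big\{\|W\|_S,\ \sqrt{q/d_1}\,\|W\|,\ \sqrt{\min\{q,d_2\}}\max_{\|u\|=1}\|W_u\|,\ \big(\mathbb E\|W_g\|^4\big)^{1/4}\Big\}.$$

Note that $\|W\|=\max_{\|u\|=1}\|W_u\|_F$.

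**Lemma 4.** *There are a prior $\pi$ and a smooth map $X\mapsto W(X)$ into the Kraus lists of channels such that:*

1. *$\pi$ is a centered Gaussian with variance $1/(2d_2q)$ in each real coordinate, conditioned on a convex set.*
2. *On that set $\nu(W(X))\le C$, and the derivative of $W(X)$ has norm at most $C\epsilon$ with respect to Frobenius norms.*
3. *For some integer $n_0\ge cDq$, every diamond-norm ball of radius $4\epsilon$ contains $\mathcal E_{W(X)}$ with probability at most $e^{-3n_0}$.*

**Lemma 5.** *Suppose $\nu(W)\le C$. For any block of $k\le T$ queries, the Fisher information about $W$, along the manifold $\sum_bW_b^*W_b=I$, has trace $O(d_2k^{3/2})$.*

**Proof of the lower bound.** Consider a protocol with at most $N$ queries. Fisher information adds over blocks, conditionally on the past. So the Fisher information of the transcript about $X$ has trace at most $C\epsilon^2d_2N\sqrt T$.

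The law $\mathcal N(0,s^2I)$ conditioned on a convex set satisfies the log-Sobolev inequality $\mathrm{Ent}(f)\le\frac{s^2}2\mathbb E[\|\nabla f\|^2/f]$, by the Bakry–Émery criterion [19]. Apply it to the likelihood of each transcript and sum. The mutual information between $X$ and the transcript is then at most $C\epsilon^2N\sqrt T/q$.

A successful protocol estimates $\mathcal E_W$ to within $4\epsilon$. By Fano's inequality and Lemma 4(3), the mutual information is at least $\frac23\cdot3n_0-\log2\ge n_0$. Hence $N\ge cDq^2/(\sqrt T\epsilon^2)$, and $q\ge r/2$. ∎

### B.1 Proof of Lemma 4

**The family.** Split $\mathbb C^{d_2}=B_0\oplus B_1$ with $\dim B_0=\lceil d_2/2\rceil$. Let $G$ be a list of $q$ matrices with range in one of these spaces and independent complex Gaussian entries of variance $1/(d_2q)$. The standard norm bounds for Gaussian matrices and 3-tensors give $\mathbb E\nu(G)\le C$, using $d_1\le d_2$ and $q\le D$.

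For range $B_0$, stack $G$ into a $(q\dim B_0)\times d_1$ matrix, which has at least as many rows as columns. Its polar isometry is independent of $|G|$. Moreover $\mathbb E|G|=aI$ with $a\ge c$, by unitary invariance and comparison of second and fourth moments. By Jensen's inequality the polar isometry has expected $\nu$-norm at most $C$. Fix a channel $W^0$ with range in $B_0$ and $\nu(W^0)\le C$.

Let $X$ be a Gaussian list with range in $B_1$, conditioned on an event $\{\nu(X)\le C\}$ of probability at least $1/2$. For small $\delta$ define the channel

$$W(X)_b=(W^0_b+\delta X_b)\Big(I+\delta^2\sum_{b'}X_{b'}^*X_{b'}\Big)^{-1/2}.$$

Multiplying every member of a list on the right by one contraction does not increase $\nu$. Hence $\nu(W(X))\le C$. The derivative has norm at most $C\delta$, and $\|W(X)-W^0-\delta X\|_F\le C\delta^2\sqrt{d_1}$.

**Small balls.** Suppose $X,X'$ give channels in one ball of radius $4\epsilon$. Their Choi matrices are within $8\epsilon d_1$ in trace norm. Taking the $(B_1,B_0)$ block gives

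$$\|(X-X')W^{0*}\|_1\le\beta d_1,\qquad\beta=8\epsilon/\delta+C\delta.$$

This matrix has operator norm at most $Cd_1/q$, so its squared Frobenius norm is at most $C\beta d_1^2/q$.

The $q\times q$ matrix $W^{0*}W^0$ has trace $d_1$ and norm at most $Cd_1/q$. At least $cq$ of its eigenvalues therefore exceed $d_1/(2q)$. For the corresponding projector $P$ we get $\|(X-X')P\|_F^2\le C\beta d_1$.

Before conditioning, $XP$ has $n_0\ge cDq$ independent complex Gaussian coordinates. Bounding their density by its maximum, a ball of this radius has prior mass at most $2(C\beta)^{n_0}$. Choose $\delta$ to be a large constant times $\epsilon$, and then choose $\epsilon_0$ small. ∎

### B.2 Proof of Lemma 5

**Flag the perturbation.** In Case II, fix $W$ and replace each query to the channel at $W+X$ by the following operation. It has two equally likely branches and announces a label.

- With label $+$, it applies the Kraus operators $|0\rangle\otimes W_b+|1\rangle\otimes X_b$. The extra qubit is the *flag*.
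- Otherwise it measures the input with $vv^*\gamma(dv)$, and the label is $v$.

Suppose we measure the flag in the Hadamard basis, keep the output on the first outcome, and output the fixed state in all other events. The result is

$$\tfrac14\mathcal E_{W+X}+\tfrac14\mathcal R\circ\mathcal E_{W-X}+\tfrac12\mathcal R.$$

For tangent $X$, the map $\mathcal E_{W-X}$ preserves trace to first order, so this agrees with the true channel to first order. It thus suffices to bound the Fisher information of the flagged queries at $X=0$.

In Case I there is no flag and every label is $+$. Let $\omega\in\{1,\frac12\}$ be the probability of label $+$.

**The score.** We may assume that the learner applies isometries and finally measures all its registers in a basis, since this only refines the outcome. Let $z$ be the outcome, including the labels. Sums over $z$ include integrals over $v$.

Each query with label $+$ leaves an environment register $\mathbb C^q$ holding its Kraus index. Let $e_z$ be the unnormalized vector of these registers, so that $z$ has probability $\|e_z\|^2$.

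For $a\in[D]$, let $f_{z,j,a}$ be the vector obtained when query $j$ instead applies $\sqrt\omega$ times the $a$-th matrix unit and leaves no register. In Case II this query also sets the flag to $1$. The vector is zero unless label $j$ is $+$. For each $j$, the weights $\|f_{z,j,a}\|^2/(\omega d_2)$ form a probability law on $(z,a)$. It is the law of the *$j$-th modified experiment*, in which query $j$ is the instrument formed by the matrix units divided by $\sqrt{d_2}$.

Let $u^{(j)}$ denote $u\in\mathbb C^q$ placed in register $j$. Define $D\times q$ matrices $G_j$ by

$$(G_ju)_a=\langle e_z,u^{(j)}\otimes f_{z,j,a}\rangle/\|e_z\|^2.$$

For a window $\mathcal I$ of consecutive queries put $G_{\mathcal I}=\sum_{j\in\mathcal I}G_j$. The vector $e_z$ is linear in the Kraus list of each query with label $+$. So the Fisher trace is at most $4\,\mathbb E\|G_{[k]}\|_F^2$.

For a unit vector $u$, let $N_u$ be the sum of the projectors $uu^*$ over the registers of $\mathcal I$. Let $\langle\cdot\rangle$ denote expectation in the environment state conditioned on the outcome. The next lemma is proved in B.3.

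**Lemma 6.** *For a window $\mathcal I$ of length $n\le T$ there is a projector $Q$ on $\mathbb C^q$ of rank at most $4\sqrt n$, determined by the labels in $\mathcal I$, such that in every modified experiment*

$$\mathbb E\max_{\|u\|=1,\ Qu=0}\langle N_u\rangle\le C\sqrt n.$$

*If $\sqrt n\le2\min\{q,d_2\}$, then $Q=0$.*

**Lightly occupied directions.** For $i\ne j$, suppressing $z$ and $a$,

$$|\langle u^{(i)}\otimes f_i,u^{(j)}\otimes f_j\rangle|\le\tfrac12\|(uu^*)^{(j)}f_i\|^2+\tfrac12\|(uu^*)^{(i)}f_j\|^2.$$

Hence $\|\sum_{j\in\mathcal I}u^{(j)}\otimes f_j\|^2\le\sum_{j\in\mathcal I}\langle f_j,(1+N_u)f_j\rangle$. Apply Cauchy–Schwarz to each row of $G_{\mathcal I}(I-Q)$, and then Lemma 6:

$$\mathbb E\|G_{\mathcal I}(I-Q)\|_F^2\le\sum_{j\in\mathcal I}\sum_{z,a}\max_{\|u\|=1,\ Qu=0}\langle f_{z,j,a},(1+N_u)f_{z,j,a}\rangle\le Cd_2n^{3/2}.\tag{6}$$

In Case I we have $Q=0$, and the proof is complete.

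**Directions fixed in advance.** In Case II, let $\mathcal I'$ be a later window of length at most $n$. Let $(u_l)$ be an orthonormal basis of the range of $Q$, chosen from the labels in $\mathcal I$. Then

$$\mathbb E\|G_{\mathcal I'}Q\|_F^2\le\sum_{z,a,l}\Big\|\sum_{j\in\mathcal I'}u_l^{(j)}\otimes f_{z,j,a}\Big\|^2.$$

Fix the labels before $\mathcal I'$, and with them the $u_l$. Sum a cross term $i<j$ over the rest of $z$. The result is the inner product of two global vectors to which the same isometry is applied after query $j$. Immediately after query $j$, the vector modified at $j$ has label $+$ and flag $1$. The other vector has flag $0$ whenever its label is $+$. So the cross term vanishes, and the diagonal terms give

$$\mathbb E\|G_{\mathcal I'}Q\|_F^2\le4\sqrt n\cdot n\,\omega d_2.\tag{7}$$

**Recursion.** We have

$$\langle G_{\mathcal I},G_{\mathcal I'}\rangle=\langle G_{\mathcal I}(I-Q),G_{\mathcal I'}\rangle+\langle G_{\mathcal I},G_{\mathcal I'}Q\rangle,$$

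and therefore

$$\|G_{\mathcal I}+G_{\mathcal I'}\|_F^2\le\tfrac54\big(\|G_{\mathcal I}\|_F^2+\|G_{\mathcal I'}\|_F^2\big)+4\|G_{\mathcal I}(I-Q)\|_F^2+4\|G_{\mathcal I'}Q\|_F^2.$$

Let $\phi(n)$ be the largest value of $\mathbb E\|G_{\mathcal I}\|_F^2$ over windows of length at most $n$ in the block. Then $\phi(1)\le d_2$, and (6) and (7) give

$$\phi(2n)\le\tfrac52\phi(n)+Cd_2n^{3/2}.$$

Since $\frac52<2^{3/2}$, it follows that $\phi(k)=O(d_2k^{3/2})$. ∎

### B.3 Proof of Lemma 6

**A variational bound.** Let $m=\lceil\sqrt n\rceil$, and let

$$P(h)=\Big\langle\bigotimes_i\big(I+hh^*/m\big)\Big\rangle,$$

where the product runs over the registers of $\mathcal I$. This is a sum of squared moduli of polynomials in $\bar h$, so $\log P$ is subharmonic on complex lines. Since $g$ is circularly symmetric,

$$\mathbb E_g\log P(\sqrt m\,u+g)\ge\log P(\sqrt m\,u)=\log\langle2^{N_u}\rangle\ge\langle N_u\rangle\log2.$$

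Suppose $\Phi(h)$ is a function of $h$ and the labels with $\mathbb E[P(h)e^{-\Phi(h)}]\le1$ for every fixed $h$. Then $\Xi=\mathbb E_g[P(g)e^{-\Phi(g)}]$ satisfies $\mathbb E\log\Xi\le0$. The law of $\sqrt m\,u+g$ has relative entropy $m$ with respect to $\gamma$. The Donsker–Varadhan inequality gives, simultaneously for all unit $u$,

$$\langle N_u\rangle\log2\le m+\mathbb E_g\Phi(\sqrt m\,u+g)+\log\Xi.\tag{8}$$

Put $H=W_h^*W_h/m$. An environment register is never touched after it is created. Its weight $I+hh^*/m$ can therefore be inserted at once, where it acts on the query's input as $I+H$. To verify the condition on $\Phi$, it suffices to bound the factor by which each query multiplies the total weight. The modified query contributes a factor 1.

**Short windows.** If $\sqrt n\le2\min\{q,d_2\}$, take $\Phi=n\|H\|$. This is admissible because each query contributes at most $1+\|H\|$. From $\nu(W)\le C$,

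$$\mathbb E_g\Phi(\sqrt m\,u+g)\le\frac{Cn}m\Big(\frac m{\min\{q,d_2\}}+1\Big)\le Cm.$$

So (8) proves the claim with $Q=0$.

**Long windows.** Otherwise we are in Case II, and $d_2\le m\le2q$. Give a label $v$ the weight $\det(I+H)e^{-v^*Hv}$. The total weight of one query then acts on its input as

$$\tfrac12(I+H)+\tfrac12(I+H)^{-1}\preceq I+\tfrac12H^2\preceq e^{\mathrm{tr}H^2/2}.$$

As $\log\det(I+H)\ge\mathrm{tr}H-\frac12\mathrm{tr}H^2$, an admissible choice is

$$\Phi(h)=\sum_i(v_i^*Hv_i-\mathrm{tr}H)+n\,\mathrm{tr}H^2=\frac1mh^*\hat\Sigma h+n\,\mathrm{tr}H^2.$$

Here $i$ runs over the measured inputs in $\mathcal I$, and

$$\hat\Sigma=\sum_i\mathcal C(v_iv_i^*-I),\qquad\mathcal C(\sigma)_{bb'}=\mathrm{tr}(W_b\sigma W_{b'}^*).$$

For $h=\sqrt m\,u+g$, the triangle inequality in the Schatten 4-norm gives

$$\mathbb E_g\,n\,\mathrm{tr}H^2\le8m^2\|W_u\|^2\|W_u\|_F^2+8d_1\mathbb E\|W_g\|^4\le C\Big(\frac{m^2d_1}{d_2q}+d_1\Big)\le Cm.$$

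So (8) becomes

$$\langle N_u\rangle\log2\le u^*\hat\Sigma u+\mathrm{tr}\hat\Sigma/m+Cm+\log\Xi.\tag{9}$$

Let $Q$ project onto the top $2m$ eigenvectors of $\hat\Sigma$. If $2m\ge q$, take $Q=I$, and there is nothing to prove.

Given the earlier labels, the input of query $i$ has some density matrix $\sigma_i$. If it is measured, $v_i$ has law $v^*\sigma_iv\,\gamma(dv)$. By (2) with $k=1$, for Hermitian $B$ the variable $v_i^*Bv_i-\mathrm{tr}B$ has mean $\mathrm{tr}\,\sigma_iB$ and second moment $\mathrm{tr}B^2+2\,\mathrm{tr}\,\sigma_iB^2\le3\,\mathrm{tr}B^2$.

Since $\mathcal C$ is a channel, it follows that $\hat\Sigma=\Sigma+M$, where $\Sigma\succeq0$ has trace at most $n$ and $M$ is a sum of martingale differences. Moreover,

$$\mathbb E\|M\|_F^2\le3n\sum_{b,b'}\|W_{b'}^*W_b\|_F^2=3n\,\mathrm{tr}\big[(\mathbb EW_gW_g^*)^2\big]\le Cnd_1,$$

because $\mathbb EW_gW_g^*$ has trace $d_1$ and norm at most $C$. Thus $\mathbb E\,\mathrm{tr}\hat\Sigma\le n$, and Weyl's inequality gives

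$$\mathbb E\lambda_{2m+1}(\hat\Sigma)\le\frac nm+\frac{\mathbb E\|M\|_F}{\sqrt m}\le Cm.$$

For $Qu=0$ we have $u^*\hat\Sigma u\le\lambda_{2m+1}(\hat\Sigma)$. Maximizing (9) over these $u$ and taking expectations proves the lemma. ∎
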